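\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\quad}
\begin{document}

\begin{center}
{\LARGE A Sharp Edge Theorem for Counting Unstable Zeros of Rectangular Polytopic Polynomial Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
Abstract: Let the rows of a $p\times n$ polynomial matrix, $p\ge n\ge2$, vary independently in polytopes. We prove that the faces of dimension at most $\kappa p-n$ decide whether every member has fewer than $k$ zeros outside a set $D$. Here $\kappa=2k$ for complex coefficients, and $\kappa=2\lceil k/2\rceil$ for real coefficients with $D$ symmetric about the real axis. Nothing else is assumed about $D$ or about the degrees. The bound is attained for all $p,n,k$, already for the left half plane.
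\end{quote}

\section{Introduction}

Two results underlie much of parametric robustness analysis. Kharitonov's theorem \cite{Khar} decides the Hurwitz stability of a real interval polynomial from four of its members. The Edge Theorem of Bartlett, Hollot and Huang \cite{BHH} decides the stability of a polytope of polynomials from its edges. Later work admitted more general root regions \cite{FB,SF} and scalar families whose degree may drop \cite{SB,WT}. For multilinear parameter dependence there is no such reduction in general, since instability can be confined to the interior of the parameter box \cite{Ack}.

For polytopes of constant matrices, Cobb and DeMarco \cite{CD} studied the least dimension of the faces that have to be checked. Kokame and Mori \cite{KM} gave a testing set for interval polynomial matrices. The work closest to ours is that of Wang, Wang and Yu \cite{WWY}; see also \cite{WWZY}. They consider $n\times n$ matrices whose entries range over independent polytopes of polynomials, with a determinant of constant degree and a simply connected region $D$. They prove that $D$-stability is decided by the $n$-parameter subfamilies in which one entry of each row and column runs along a segment between vertices, the other entries being vertices. For closed loops with interval plants, a $2n$-parameter test of Kamal and Dahleh \cite{KD} was reduced to $n$ parameters in \cite{WWYL}.

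These criteria concern square matrices, and they detect only whether an unstable zero exists. They do not bound the number of unstable zeros. Nor do they cover stabilizability, detectability or coprimeness, which are rank conditions on rectangular polynomial matrices. A zero of such a matrix is a common root of several minors. It can appear or disappear without crossing the boundary of $D$, and there is no single determinant to which the Edge Theorem could be applied.

This paper treats $p\times n$ matrices, $p\ge n$, with independent polytopic rows, and an arbitrary threshold $k$ for the number of zeros outside $D$. With $\kappa$ as in the abstract, Theorem 1 gives a testing set of dimension at most $\kappa p-n$. For $n\ge2$ it needs no hypothesis on the degrees or on the topology of $D$. For $n=1$ it needs the mild condition (H) of Definition 4. Theorem 2 shows that this dimension cannot be lowered for any $p,n,k$, even when all entries are independent. The theorem of \cite{WWY} follows from the case $p=n$, $k=1$. For real coefficients and the Hurwitz or Schur region, we also remove its degree hypothesis without enlarging its testing set. We know of no earlier face criterion for $p>n$ or for $k>1$.

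\section{Preliminaries}

Throughout, $\F$ is $\R$ or $\C$, $p\ge n\ge1$, and $V=\F[s]^{1\times n}$. A polytope is the convex hull of a nonempty finite set. Dimensions of polytopes are real dimensions, and a polytope counts as one of its own faces.

\head{Definition 1} A \emph{polytopic family} is a product $\cA=\mathcal P_1\times\dots\times\mathcal P_p$ of polytopes $\mathcal P_i\subset V$. Its members are the $p\times n$ matrices whose $i$-th row lies in $\mathcal P_i$. Its faces are the products $F=F_1\times\dots\times F_p$ of faces of the $\mathcal P_i$, and we write $d_i=\dim F_i$. The family is \emph{entrywise} if each $\mathcal P_i$ is a product of polytopes $\mathcal P_{ij}\subset\F[s]$. A face is \emph{minimal for} a set $\cU\subset\cA$ if it meets $\cU$ and none of its proper faces does.

\head{Definition 2} Let $\Delta(A)$ be the monic greatest common divisor of the $n\times n$ minors of $A$, with $\Delta(A)=0$ if they all vanish. The \emph{zeros} of $A$ are the roots of $\Delta(A)$, that is, the points $z\in\C$ with $\operatorname{rank}A(z)<n$. If $\Delta(A)=0$, every point is a zero of infinite multiplicity. The set of all zeros of all members of $\cA$ is denoted by $Z$.

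Let $D\subset\C$ be any set, symmetric about the real axis if $\F=\R$, and put $\Omega=\C\setminus D$. Let $\nu(A)$ be the number of zeros of $A$ in $\Omega$, counted with multiplicity. We call $A$ \emph{$D$-stable} if $\nu(A)=0$. Hurwitz and Schur stability refer to the open left half plane and the open unit disc.

A real family with a nonsymmetric $D$ is covered by taking $\F=\C$.

\head{Definition 3} For an integer $k\ge1$, put $\kappa=2k$ if $\F=\C$, and $\kappa=2\lceil k/2\rceil$ if $\F=\R$. A face is
\begin{itemize}
\item of \emph{type I} if all $d_i\le\kappa$ and at least $n$ of the $d_i$ are at most $\kappa-1$;
\item of \emph{type II} if $p-n+1$ of the $d_i$ equal $\kappa$ and the other $n-1$ are zero.
\end{itemize}
A face of type I has dimension at most $\kappa p-n$. A face of type II has dimension $\kappa(p-n+1)$, which is also at most $\kappa p-n$ when $n\ge2$.

\head{Definition 4} \emph{Condition} (H) means the following.
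\begin{itemize}
\item If $\F=\C$: no connected component of $\Omega$ is contained in $Z$.
\item If $\F=\R$ and $k$ is odd: no component of $\Omega$ is contained in $Z\setminus\R$.
\item If $\F=\R$ and $k$ is even: no component of $\Omega$, and no component of $\Omega\cap\R$, is contained in $Z$.
\end{itemize}

If some fixed $n\times n$ minor is nonzero and has constant degree on $\cA$, then $Z$ is bounded by compactness. For the Hurwitz and Schur regions, (H) holds whenever $Z$ is bounded. For these two regions it holds for every family when $\F=\R$ and $k$ is odd.

The next definition provides a substitute for null vectors that also handles several zeros and multiple zeros.

\head{Definition 5} For a monic $g\in\F[s]$ of degree $\ell$, let $\cL(g)$ be the set of $\F[s]$-submodules $L\subset V$ such that $\dim_\F V/L=\ell$ and multiplication by $s$ on $V/L$ has characteristic polynomial $g$. For a polynomial matrix $B$ with $n$ columns, let $\cL(g,B)$ consist of those $L\in\cL(g)$ that contain all rows of $B$.

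By the Cayley--Hamilton theorem, each $L\in\cL(g)$ contains $gV$. Let $V_\ell$ be the space of rows of degree less than $\ell$, and let $\rho_g:V\to V_\ell$ take remainders modulo $g$. We identify $L$ with $\Lambda=\rho_g(L)$, so that $L=\rho_g^{-1}(\Lambda)$. Thus $\cL(g)$ is a subset of the compact Grassmannian $\mathrm{Gr}$ of $\F$-subspaces of codimension $\ell$ in $V_\ell$.

A subspace $\Lambda$ belongs to $\cL(g,B)$ exactly when it is invariant under $v\mapsto\rho_g(sv)$, the induced map on $V_\ell/\Lambda$ has characteristic polynomial $g$, and $\Lambda$ contains the remainders of the rows of $B$. For $B$ of bounded degree, these conditions are jointly closed in $(g,B,\Lambda)$.

\head{Lemma 1} A monic $g\in\F[s]$ divides $\Delta(A)$ if and only if $\cL(g,A)\ne\emptyset$.

\smallskip
Proof: Let $L\in\cL(g,A)$. It is free of rank $n$. If the rows of $T$ form a basis of $L$, the Smith form of $T$ shows that $\det T$ is a nonzero constant times $g$. Since $A=\tilde AT$ for a polynomial matrix $\tilde A$, every $n\times n$ minor of $A$ is divisible by $g$.

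Conversely, by the Smith form, the row module of $A$ is that of $\diag(\delta_1,\dots,\delta_n)W$, where $W$ is unimodular and $\delta_1\cdots\delta_n=\Delta(A)$. Some $\delta_j$ may be zero. If $g\mid\Delta(A)$, write $g=g_1\cdots g_n$ with monic $g_j\mid\delta_j$. The row module of $\diag(g_1,\dots,g_n)W$ belongs to $\cL(g,A)$. \hfill$\Box$

\medskip
We use the following fact twice.
\begin{itemize}
\item[(T)] If a continuous closed surjection has connected fibres and a connected target, then its domain is connected.
\end{itemize}
Indeed, two disjoint closed sets covering the domain are unions of fibres, so their images are disjoint closed sets covering the target.

The proof of the next lemma adapts the standard connectedness argument for Hilbert schemes of points \cite{Fog}. We give it in full because it is also needed over $\R$.

\head{Lemma 2} If $B$ has $n-1$ rows, then $\cL(g,B)$ is nonempty and connected for every monic $g\in\F[s]$.

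\smallskip
Proof: We use induction on the number of irreducible factors of $g$. For $g=1$ the set is $\{V\}$. Let $g=g_1\pi$ with $\pi$ monic and irreducible. The field $\mathbb K=\F[s]/(\pi)$ is isomorphic to $\R$ or $\C$. Consider
$$Y=\{(L_1,L)\in\cL(g_1,B)\times\cL(g,B):\ L\subset L_1\}.$$
This set is compact, since inclusion is a closed condition on subspaces of $V/gV$.

Fix $L_1$. The fibre of $Y$ over $L_1$ consists of the submodules $L\subset L_1$ that contain the rows of $B$ and satisfy $L_1/L\cong\mathbb K$. These correspond to the hyperplanes of $L_1/\pi L_1\cong\mathbb K^n$ that contain $n-1$ given vectors. The fibre is therefore a continuous image of a nonempty projective space over $\mathbb K$, and so is nonempty and connected. By induction and (T), $Y$ is nonempty and connected.

If $L\in\cL(g,B)$, then $\pi$ divides the characteristic polynomial of $s$ on $V/L$. Hence $V/L$ has a submodule $L_1/L\cong\mathbb K$, and $(L_1,L)\in Y$. So $\cL(g,B)$ is a continuous image of $Y$. \hfill$\Box$

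\medskip
The following lemma is the main step. Part (a) is the line-intersection argument of \cite{BHH}, and by itself would lead to the dimension $\kappa p$. Part (b) is what removes $n$ further dimensions.

\head{Lemma 3} Let $F$ be a minimal face for $\cU\subset\cA$. Let $\cG\subset\F[s]$ be a connected set of monic polynomials of degree $\ell\ge1$, and put $w=\ell\dim_\R\F$. Suppose that the set
$$\{A\in\cA:\ g\mid\Delta(A)\text{ for some }g\in\cG\}$$
is contained in $\cU$ and meets $F$. Then:
\begin{itemize}
\item[(a)] $d_i\le w$ for all $i$.
\item[(b)] If $J$ is a set of $n-1$ row indices and $d_i=w$ for all $i\notin J$, then $d_i=0$ for all $i\in J$. Moreover, every $g\in\cG$ divides $\Delta(A)$ for some $A\in F$.
\end{itemize}

Proof: By minimality, $\cU\cap F$ lies in the relative interior of $F$, which is the product of the relative interiors of the $F_i$. Let $T_i$ be the real linear space parallel to $F_i$.

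Suppose that $A\in F$, $g\in\cG$ and $L\in\cL(g,A)$. By Lemma 1, replacing row $i$ of $A$ by any element of $F_i\cap L$ gives a member of $\cU$. Consequently
\begin{equation}\label{key}
F_i\cap L\subset\operatorname{relint}F_i,\qquad T_i\cap L=\{0\}.
\end{equation}
The second statement follows from the first. A nonzero vector of $T_i\cap L$ would give a line through row $i$ of $A$ that lies in $L$ and meets the relative boundary of $F_i$.

At least one such triple $(A,g,L)$ exists, by hypothesis and Lemma 1. Thus $T_i$ embeds in $V/L$, whose real dimension is $w$. This proves (a).

For (b), put $F_J=\prod_{i\in J}F_i$, a single point if $n=1$, and
$$X=\{(g,B,L):\ g\in\cG,\ B\in F_J,\ L\in\cL(g,B)\}.$$
This is a closed subset of $\cG\times F_J\times\mathrm{Gr}$. As $\mathrm{Gr}$ is compact, the projection $X\to\cG\times F_J$ is a closed map. By Lemma 2 it is onto and has connected fibres. Hence $X$ is connected by (T). Let
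$$X_0=\{(g,B,L)\in X:\ F_i\cap L\ne\emptyset\text{ for all }i\notin J\}.$$
This set is nonempty. It is closed in $X$ because the $F_i$ are compact.

We claim that $X_0$ is also open in $X$. Take $(g,B,L)\in X_0$ and let $\Lambda=\rho_g(L)$. The rows of $B$ can be completed to a member of $F$ with all rows in $L$, so (\ref{key}) applies. Fix a complement $N$ of $\Lambda$ in $V_\ell$. For $\Lambda'$ near $\Lambda$, let $P_{\Lambda'}$ be the projection onto $N$ along $\Lambda'$. For $i\notin J$, the real affine map
$$\operatorname{aff}F_i\to N,\qquad a\mapsto P_{\Lambda'}\,\rho_{g'}(a)$$
acts between spaces of dimension $w$ and depends continuously on $(g',\Lambda')$. By (\ref{key}), at $(g,\Lambda)$ it is bijective and its zero lies in $\operatorname{relint}F_i$. Both properties persist for nearby $(g',\Lambda')$. This proves the claim.

Therefore $X_0=X$. Choose any $g\in\cG$, any vertex $B$ of $F_J$, and any $L\in\cL(g,B)$. We obtain a member $A\in F$ with $g\mid\Delta(A)$ whose rows indexed by $J$ form $B$. This member is in $\cU$, so the vertex $B$ lies in the relative interior of $F_J$. Hence $F_J$ is a point. \hfill$\Box$

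\section{Main Results}

\subsection{Polytopic Polynomial Matrices}

Let $\cA$, $D$, $k$ and $\kappa$ be as in Definitions 1--3.

\head{Theorem 1} Every member of $\cA$ has fewer than $k$ zeros outside $D$ if and only if this holds on all faces of types I and II. Under (H), the faces of type I suffice. In particular, if $n\ge2$ or (H) holds, it suffices to check the faces of dimension at most
$$\kappa p-n.$$
More precisely, every minimal face for $\cU=\{A\in\cA:\nu(A)\ge k\}$ is of type I or II, and is of type I under (H).

\smallskip
Proof: A nonempty $\cU$ has a minimal face, so it is enough to prove the last statement. Let $F$ be such a face, and take $A\in F\cap\cU$.

We first choose a monic divisor $g\in\F[s]$ of $\Delta(A)$ with all roots in $\Omega$. If $\F=\C$, take any $k$ zeros in $\Omega$, counted with multiplicity. If $\F=\R$, take as many nonreal conjugate pairs as possible without exceeding $k$ zeros, and fill up with real zeros. This gives degree $k$ unless $k$ is odd and $A$ has no real zero in $\Omega$. In that case take one more pair, which gives degree $k+1$. Any member whose $\Delta$ is divisible by $g$ belongs to $\cU$.

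If $\F=\R$ and $\deg g=k$ is odd, Lemma 3(a) with $\cG=\{g\}$ gives $d_i\le k=\kappa-1$ for all $i$. Then $F$ is of type I.

In all other cases $\deg g\cdot\dim_\R\F=\kappa$, so all $d_i\le\kappa$. Suppose that $F$ is not of type I. Then at most $n-1$ of the $d_i$ are less than $\kappa$. Choose a set $J$ of $n-1$ indices containing them. Lemma 3(b) shows that $F$ is of type II.

It remains to show that this situation contradicts (H). Let $z_0$ be a root of $g$, and define a connected set $\Gamma$ and polynomials $g_z$ for $z\in\Gamma$ as follows.
\begin{itemize}
\item If $z_0\in\F$, write $g=g_1(s-z_0)$. Let $\Gamma$ be the component of $z_0$ in $\Omega\cap\F$, and put $g_z=g_1(s-z)$.
\item If $\F=\R$ and $z_0\notin\R$, write $g=g_1(s-z_0)(s-\bar z_0)$. Let $\Gamma$ be the component of $z_0$ in $\Omega$, and put $g_z=g_1(s-z)(s-\bar z)$.
\end{itemize}
The set $\cG=\{g_z:z\in\Gamma\}$ is connected and contains $g$. Each $g_z$ has at least $k$ roots in $\Omega$. By Lemma 3(b), each $g_z$ divides $\Delta(A')$ for some $A'\in F$. Hence $\Gamma\subset Z$. This contradicts (H) if $\F=\C$, or if $\F=\R$ and $k$ is even.

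If $\F=\R$ and $k$ is odd, then $\deg g=k+1$ and $z_0\notin\R$. Condition (H) forces $\Gamma$ to contain a real point $x$. The real polynomial $g_x/(s-x)$ has degree $k$, has all its roots in $\Omega$, and divides $\Delta(A')$ for some $A'\in F$. Lemma 3(a) now gives $d_i\le\kappa-1$ for all $i$, again a contradiction. \hfill$\Box$

\medskip
For a square entrywise family, let $\epsilon^k_\cA$ be the union of the faces $\prod_{i,j}F_{ij}$ such that every row sum and every column sum of the matrix $(\dim F_{ij})$ is at most $\kappa-1$.

\head{Corollary 1} Let $\cA$ be entrywise with $p=n$. Under (H), $\nu<k$ on $\cA$ if and only if $\nu<k$ on $\epsilon^k_\cA$. Without (H), the same holds after adding to $\epsilon^k_\cA$ the $\kappa$-dimensional faces on which only one row, or only one column, varies.

\smallskip
Proof: Transposition preserves $\Delta$, $Z$ and the minimality of a face. Apply the last statement of Theorem 1 to a minimal face and to its transpose. \hfill$\Box$

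\head{Remark 1} When $\kappa=2$, the set $\epsilon^k_\cA$ is contained in the testing set of \cite{WWY}. If $D$ is a simply connected region, every component of $\Omega$ is unbounded. Hence Theorem 1 of \cite{WWY} follows from Corollary 1 with $\F=\C$ and $k=1$.

For real coefficients and the Hurwitz or Schur region, that same testing set does more. It decides stability with no assumption on the degree ($k=1$). When the determinant has constant degree, it also decides whether some member has two or more unstable zeros ($k=2$).

For complex coefficients the degree hypothesis cannot simply be deleted. Consider $1+a(s+1)$, where $a$ ranges over a square in $\C$ whose interior contains the closed unit disc. A root in $\re s\ge0$ forces $|a|\le1$, so the edges are Hurwitz stable. But $a=-1/2$ gives the root $s=1$.

\medskip
We now show that Theorem 1 is sharp. As in Ackermann's examples for multilinear families \cite{Ack}, the offending member is an isolated interior point.

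\head{Theorem 2} Let $\F$, $p\ge n\ge1$ and $k\ge1$ be arbitrary.
\begin{itemize}
\item[(a)] Let $D$ be the open left half plane. There is an entrywise family with bounded $Z$, with $n$ rows of dimension $\kappa-1$ and $p-n$ rows of dimension $\kappa$, in which exactly one member has $\nu\ge k$. That member lies in the relative interior of the family.
\item[(b)] There are an open connected set $D$ and an entrywise family, itself a face of type II, in which exactly one member has $\nu\ge k$. That member lies in the relative interior of the family.
\end{itemize}
Thus the least face dimension that suffices for all families and sets satisfying (H) is $\kappa p-n$. Without (H), it is $\kappa p-n$ for $n\ge2$ and $\kappa p$ for $n=1$.

\smallskip
Proof: \emph{The nominal polynomial.} Put $h=\kappa/2$ and $z_t=\ii t$ for $t=1,\dots,h$. Let
$$g=\prod_{t=1}^h(s-z_t)\quad(\F=\C),\qquad g=\prod_{t=1}^h(s^2+t^2)\quad(\F=\R).$$
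Let $\ell=\deg g\ge k$ and $q=g+g'$. The polynomial $q$ is Hurwitz stable. Indeed, it does not vanish at the roots $\zeta$ of $g$, which are simple, and at every other point of $\re s\ge0$ we have $\re(q/g)=1+\sum_\zeta\re\,(s-\zeta)^{-1}\ge1$.

The function $\varphi=g/q$ satisfies $\varphi(\infty)=1$ and
$$\varphi(z_t+\delta)=\delta+c_t\delta^2+O(\delta^3)$$
for some constants $c_t$. Put $\gamma=1+\max_t|c_t|$.

\smallskip
\emph{A square family.} Take as parameters
$$\theta=(a_t,b_t)_{t=1}^h,\qquad a_t,b_t\in\R^n,\qquad\sum_ta_t=0.$$
They form a space of dimension $(\kappa-1)n$. For $i=1,\dots,n$, let $\alpha_i$ and $\beta_i$ be the rational functions with denominator $q^2$ and numerator in $\F[s]$ of degree less than $2\ell$ such that, for all $t$,
$$\alpha_i(z_t)=a_{ti},\quad\alpha_i'(z_t)=-\gamma a_{ti},\quad
\beta_i(z_t)=\ii b_{ti},\quad\beta_i'(z_t)=\ii\gamma b_{ti}.$$
They exist and are unique by Hermite interpolation, with the conjugate data imposed at $\bar z_t$ when $\F=\R$. They depend real-linearly on $\theta$.

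Let $S$ be the cyclic shift, $(Sx)_i=x_{i+1}$ with indices modulo $n$, and let $\one$ be the column of ones. Put
$$\Pi=\tfrac1n\one\one^T,\qquad G=I-S^T,\qquad C=\Pi-G.$$
Then $C\one=\one$ and $\one^TC=\one^T$. The remaining eigenvalues of $C$ are $\xi-1$ with $\xi^n=1$ and $\xi\ne1$, so $C$ is invertible. Define
$$E=\diag(\alpha_i)+\diag(\beta_i)S,\qquad
A_\theta=q^2\bigl(C^{-1}+(\varphi-1)\Pi+E\bigr).$$
This is a polynomial matrix over $\F$ of degree $2\ell$, with the fixed leading coefficient $C^{-1}$. The affine map $\theta\mapsto A_\theta$ is injective, since $E(z_t)\one=a_t+\ii b_t$.

For each $i$, let $(a_{ti})_t$ range over a small cube centred at $0$ in the sum-zero subspace of $\R^h$. Let $(b_{ti})_t$ range over a small cube centred at $0$ in $\R^h$. Each of these independent cubes affects a single entry. We thus obtain an entrywise family whose rows have dimension $\kappa-1$.

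\smallskip
\emph{Motion of the zeros.} We have $\det A_0=q^{2n-1}g/\det C$. For small $\theta$, therefore, $A_\theta$ has one simple zero $z_t+\delta_t$ near each $z_t$, with $\delta_t=O(|\theta|)$. If $\F=\R$, it also has the conjugate zeros. All its other zeros lie in $D$.

For $s$ near $z_t$, put
$$r=\tfrac1n\one^T(C^{-1}+E)^{-1}\one,\qquad
\mu=\tfrac1n\one^TE\one,\qquad Q=\tfrac1n\one^TEGE\one.$$
The rank-one determinant formula gives
$$\det A_\theta=q^{2n}\det(C^{-1}+E)\,\bigl(1+(\varphi-1)r\bigr).$$
From $(C^{-1}+E)^{-1}=C-CEC+CECEC+O(|\theta|^3)$ we get
$$r=1-\mu+\mu^2-Q+O(|\theta|^3),\qquad 1/r-1=\mu+Q+O(|\theta|^3),$$
uniformly for $s$ near $z_t$. So at $s=z_t+\delta_t$,
\begin{equation}\label{zero}
\varphi+\mu+Q=O(|\theta|^3).
\end{equation}

Write $\mu_t=\mu(z_t)=\frac1n\one^T(a_t+\ii b_t)$ and $Q_t=Q(z_t)$. The interpolation conditions give $\mu'(z_t)=-\gamma\bar\mu_t$. Hence (\ref{zero}) reads
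$$\delta_t+c_t\delta_t^2+\mu_t-\gamma\bar\mu_t\delta_t+Q_t=O(|\theta|^3).$$
It follows that $\delta_t=-\mu_t+O(|\theta|^2)$, and then that
$$\delta_t=-\mu_t-c_t\mu_t^2-\gamma|\mu_t|^2-Q_t+O(|\theta|^3).$$
Since $\one^TE(z_t)=a_t^T+\ii b_t^TS$ and $SG=S-I$,
$$\re Q_t=\frac{a_t^T(I-S^T)a_t+b_t^T(I-S)b_t}{n}
=\frac{|a_t-Sa_t|^2+|b_t-Sb_t|^2}{2n}.$$
Also $\sum_t\re\mu_t=0$, because $\sum_ta_t=0$. By the choice of $\gamma$,
\begin{equation}\label{neg}
\sum_t\re\delta_t\le-\sum_t\bigl(|\mu_t|^2+\re Q_t\bigr)+O(|\theta|^3).
\end{equation}

The sum on the right is a positive definite quadratic form in $\theta$. Indeed, if it vanishes, each $a_t$ and $b_t$ is a constant vector of mean zero. So, once the cubes are small enough, every $\theta\ne0$ has $\re\delta_t<0$ for some $t$. Then $\nu(A_\theta)\le k-1$ if $\F=\C$, and $\nu(A_\theta)\le\kappa-2\le k-1$ if $\F=\R$. On the other hand, $\nu(A_0)=\ell\ge k$.

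\smallskip
\emph{The remaining rows.} Append to $A_\theta$ the $p-n$ rows $(u_i,0,\dots,0)$. Each $u_i$ ranges over a cube centred at $0$ in the space of polynomials over $\F$ of degree less than $\ell$, which has real dimension $\kappa$. For a member $A$ of the resulting family, $\Delta(A)$ divides $\det A_\theta$. Hence $Z$ is bounded.

If $\nu(A)\ge k$, then $\theta=0$ and every root of $g$ is a zero of $A$. In the real case this uses the fact that these zeros come in conjugate pairs. At a root of $g$, the kernel of $A_0$ is that of $C^{-1}-\Pi$, which is spanned by $\one$. So every $u_i$ vanishes at all $\ell$ roots of $g$, and $u_i=0$. Conversely, the member with $\theta=0$ and all $u_i=0$ has $\nu=\ell$. This proves (a).

\smallskip
\emph{Type II.} Let $D$ be the complement of the set of roots of $g$. Take $p-n+1$ rows $(g+u_i,0,\dots,0)$, with the cubes for the $u_i$ so small that $g+u_i$ always has simple roots. Add the last $n-1$ rows of the $n\times n$ identity matrix. Then $\Delta$ is the greatest common divisor of the $g+u_i$. As above, $\nu\ge k$ holds exactly when all $u_i=0$. This proves (b).

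The final statement follows by combining (a) and (b) with Theorem 1. \hfill$\Box$

\head{Remark 2} Part (a) does not depend on having zeros exactly on the imaginary axis. For small $\eta>0$, no member on the relative boundary of the family has $k$ zeros in $\re s\ge-\eta$. Otherwise, since $Z$ is bounded, a limit of such members and of degree-$k$ common divisors of their minors would give a boundary member with $\nu\ge k$. After the substitution $s\mapsto s-\eta$, the centre has at least $k$ zeros in the open right half plane, while all proper faces still pass the test.

\subsection{Interval Polynomial Matrices}

Consider a real interval polynomial $\mathcal P=\{\sum_tc_ts^t:\ c_t^-\le c_t\le c_t^+\}$. Put
$$e^\pm=c_0^\pm+c_2^\mp s^2+c_4^\pm s^4+\cdots,\qquad
o^\pm=c_1^\pm s+c_3^\mp s^3+c_5^\pm s^5+\cdots.$$
The parallelogram $\mathcal K=[e^-,e^+]+[o^-,o^+]\subset\mathcal P$ may be degenerate. Its vertices are the Kharitonov polynomials, and its edges are the Kharitonov segments. Separating real and imaginary parts gives the familiar fact that $\mathcal K$ and $\mathcal P$ have the same rectangle of values at each point of the imaginary axis \cite{Das}.

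The next result removes the constant-degree hypothesis from Theorem 2 of \cite{WWY}. For Kharitonov's scalar theorem with degree drop, see \cite{WT}.

\head{Theorem 3} Consider the $n\times n$ matrices whose entries range independently over real interval polynomials $\mathcal P_{ij}$. Suppose that a member is Hurwitz stable whenever at most one entry in each row and column lies on a Kharitonov segment without being a Kharitonov polynomial, and all other entries are Kharitonov polynomials. Then every member is Hurwitz stable.

\smallskip
Proof: For $\F=\R$, $k=1$ and the Hurwitz region, (H) always holds. By Corollary 1, all matrices with entries in the parallelograms $\mathcal K_{ij}$ are stable. We enlarge the $\mathcal K_{ij}$ to the $\mathcal P_{ij}$ one at a time. The determinant is affine in each entry, so it suffices to prove the following: if $f,u\in\R[s]$ and $\mathcal F_0=f+u\mathcal K$ is stable, then so is $\mathcal F=f+u\mathcal P$.

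The two families have the same value sets on the imaginary axis, so no member of $\mathcal F$ vanishes there. By convexity, after a change of sign, all members are positive at $0$. Stable members then have positive leading coefficients.

Let $N$ be the largest degree in $\mathcal F$. The coefficient of $s^N$ in $f_1\in\mathcal F$ is the limit of $f_1(\ii\omega)/(\ii\omega)^N$ as $\omega\to\infty$. By equality of the value sets and compactness of $\mathcal F_0$, it is also the coefficient of $s^N$ in some member of $\mathcal F_0$. Hence it is always nonnegative, and some $f_0\in\mathcal F_0$ has degree $N$.

For $f_1\in\mathcal F$ and $0\le\lambda<1$, the polynomial $(1-\lambda)f_0+\lambda f_1$ has degree $N$ and no imaginary root. It is stable by continuity of the roots. Letting $\lambda\to1$, Hurwitz's theorem on limits of zero-free analytic functions shows that the nonzero polynomial $f_1$ has no root in $\re s>0$. It has none on the axis either. \hfill$\Box$

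\medskip
The rectangular case of Theorem 1 applies to interval state-space models.

\head{Corollary 2} Let the entries of $\Phi\in\R^{n\times n}$ and $\Psi\in\R^{n\times m}$ range independently over compact intervals. Call an entry \emph{free} if it is not an endpoint of its interval. All pairs $(\Phi,\Psi)$ are controllable if and only if this holds for those pairs in which every column of $[\Phi\ \Psi]$ has at most two free entries and at most $m$ columns have two. The same is true of stabilizability, in continuous or discrete time. Such a pair has at most $n+2m$ free entries out of $n(n+m)$.

\smallskip
Proof: By the Hautus test \cite{Hau}, each of these properties says that the $(n+m)\times n$ matrix $[sI-\Phi\ \ \Psi]^T$ has full column rank outside $D$. Here $D$ is empty, the open left half plane or the open unit disc, respectively. In each case $\Omega$ is connected and meets $\R$, so (H) holds for $\F=\R$ and $k=1$. The pairs described are exactly the members of the faces of type I. \hfill$\Box$

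\head{Remark 3} Theorem 2 is a worst-case statement about entrywise polytopic families. We do not claim that its dimension is also needed within narrower classes, such as the interval pairs of Corollary 2.

\end{document}
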